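\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newenvironment{sciabstract}{\begin{quote}\bf}{\end{quote}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Om}{\Omega}
\newcommand{\tv}{\mathsf{t}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\square$}

\title{Learning spike by spike can rotate a neural code forever}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\baselineskip16pt
\maketitle

\begin{sciabstract}
Integrate-and-fire networks can learn a precise spike code through two local plasticity rules proposed by Brendel and colleagues. Here we ask where these rules place the tuning curves, and find that they need not place them anywhere for good. We study large networks that encode two slow signals whose mean amplitude depends weakly on direction. The neurons share a small threshold and are reset above rest, and feedforward learning is slower than recurrent learning. From an open set of initial weights, the tuning curves form a travelling wave whose density and flux we compute. For direction-independent amplitudes, the density is a power of the input density, with an exponent between 1/3 and 3/8. Otherwise the flux is generically nonzero: every neuron circles the signal space indefinitely, even for stationary, white inputs. We prove that the rotation persists in the spiking network at small, constant learning rates, while the coding error stays small. We also show, in any dimension from two upwards, that equilibria of the averaged rules without threshold overshoot can have arbitrarily narrow tuning only if the mean amplitude is the same in all directions.
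\end{sciabstract}

\paragraph*{}
In tightly balanced networks, voltages represent a shared coding error, and each spike corrects it \cite{boerlin,bourdoukan}. Brendel, Bourdoukan, Vertechi, Machens and Den\`eve showed how such networks can arise from local plasticity \cite{brendel}. A recurrent rule balances the voltages, and a Hebbian rule spreads the feedforward weights over the inputs. They concluded that the connectivity converges, and observed that tuning curves gather in probable input directions, much as in efficient rate codes \cite{ganguli}. However, which arrangement of tuning curves the two rules select for a given input has, to our knowledge, never been worked out.

We address this question in their network without separate interneurons. Its $N$ neurons have filtered spike trains $r$, which jump by one at a spike and otherwise obey $\dot r=-r$. The voltages are $V=Fx+\Om r$, where $x$ is the input, and all neurons share a fixed threshold $T$. If several reach it together, any one of them fires. When neuron $k$ fires, the weights change by
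\begin{align}
\Delta\Om_{ik}&=-\epsilon\big[\beta(V_i+\mu r_i)+\Om_{ik}+\mu\delta_{ik}\big],\label{rec}\\
\Delta F_k&=\epsilon\kappa\,(x-F_k),\label{ff}
\end{align}
with all quantities taken just before the spike. These are the rules of \cite{brendel} for uncorrelated inputs, with their scale factor $\alpha$ absorbed into the unit of voltage.

Consider first two signals, $x=|x|\,u(\theta)$ with $u(\theta)=(\cos\theta,\sin\theta)$. The input distribution will enter through two functions of direction, $p$ and $\ell$, defined by
\begin{equation}
p(\theta)\,d\theta=\mathbb E\big[\,|x|;\,d\theta\big],\qquad
p(\theta)e^{\ell(\theta)}d\theta=\mathbb E\big[\,|x|^2;\,d\theta\big].\label{stats}
\end{equation}
Since firing rates scale with $|x|$, $p$ measures how many spikes a direction elicits, and $e^\ell$ is the mean amplitude seen by those spikes. Any pair with $\oint pe^{-\ell}\le1$ occurs: present $e^{\ell(\theta)}u(\theta)$ with density $pe^{-\ell}$, and a blank otherwise. A constant factor in $p$ only rescales time.

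To see how the rules interact, take $\mu=0$ and a balanced connectivity $\Om=-FD$, with decoding vectors $D_k=\beta Td_k$. The scaled error $e=(x-Dr)/T$ moves in the polygon $K=\{e:F_k\cdot e\le1\text{ for all }k\}$, the bounding box of \cite{calaim}. When it reaches side $k$, it jumps by $-\beta d_k$, and Eq.~\ref{rec} amounts to $\Delta d_k=\epsilon(e-d_k)$. For a small threshold and a slow input, $e$ travels between spikes in straight lines parallel to $x$.

If $\beta<1$, so that neurons are reset above rest, this motion can be solved exactly for smooth arrangements of neurons (see Supplementary Information, which contains all proofs). Neuron $k$ has a hat-shaped tuning curve that peaks at the direction $\theta_k$ of $d_k$. Averaging the two rules over spikes gives explicit vector fields $\Phi$ and $\Gamma$, with $dF/ds=\Phi$ and $\kappa\,dd/ds=\Gamma$ in the slow time $s=\epsilon\kappa t/(\beta T)$. When recurrent learning is fast, we obtain the {\em slow equations}
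\begin{equation}
dF/ds=\Phi(F,d),\qquad \Gamma(F,d)=0.\label{slow}
\end{equation}

Two effects now compete. Neighbouring neurons repel each other, because they share spikes. In addition, a neuron that sees larger amplitudes learns a longer weight vector, captures inputs from its neighbour, and pushes it towards smaller amplitudes. Around the circle, the amplitude falls as much as it rises. Yet the pushes need not cancel, because the population weighs them according to how much each direction is used.

\begin{theorem}\label{wave}
Fix $0<\beta<1$ and smooth functions $p>0$ and $U$ on the circle. Let $h=2\pi/N$ and $\ell=h^2U$, and put
\begin{equation}
\gamma=\frac{4-\beta}{12-4\beta},\qquad
J=h^2c=-\frac{\oint p^{2\gamma}\,d\ell}{\oint p^{2\gamma-1}\,d\theta}.\label{flux}
\end{equation}
Let $w(\theta)$ be the unique positive periodic solution of
\begin{equation}
\frac{3-\beta}{6}\,\partial_\theta\big(p^{2\gamma}w^2\big)
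=p^{2\gamma}\Big(\partial_\theta U+\frac cp\Big),\qquad \oint\frac{d\theta}{w}=2\pi,\label{profile}
\end{equation}
and let $\Theta$ be the inverse of $\theta\mapsto\int_0^\theta d\theta/w$. For all large $N$ there is a compact set $\Tube$ of feedforward weights, with nonempty interior, on which the averaged recurrent rule has an exponentially stable equilibrium $d^*(F)$. Every solution of Eq.~\ref{slow} on this branch that starts in $\Tube$ stays there, and satisfies
\begin{gather*}
\theta_k=\Theta\big(h(k+\varphi)\big)+O(h^2),\qquad
\theta_{k+1}-\theta_k=h\,w(\theta_k)+O(h^2),\\
d\varphi/ds=J+O(h^4),
\end{gather*}
uniformly in $k$ and $s\ge0$. Here $\varphi$ is a phase, determined modulo $N$ by $F$.
\end{theorem}

The theorem has three consequences. First, if $\ell=0$, the density of tuning curves is proportional to $p^\gamma$, with $1/3<\gamma<3/8$. Probable directions are favoured, but far less than in information-maximizing rate codes, whose exponent is one \cite{ganguli}. Second, large networks are very sensitive to amplitude. A relative modulation of order $N^{-2}$ already changes the density by an amount of order one.

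Third, unless the single integral $\oint p^{2\gamma}dU$ vanishes, learning never ends. Each neuron takes over its neighbour's tuning after a time of about $1/|J|$, and goes round the circle again and again, while the density of tuning curves stands still. For example, $p\propto e^{\cos3\theta}$ and $U=\sin3\theta$ give clockwise rotation. By its threefold symmetry, this input has zero mean, equal variances and no correlations. For such inputs, no continuous objective function decreases strictly along all non-constant solutions of Eq.~\ref{slow}, since it would have to decrease from its minimum over $\Tube$.

Could the rotation be an artefact of the limits behind Eq.~\ref{slow}? We next return to the leaky, spiking network, in which all $N^2$ recurrent weights learn separately. It starts with $x=0$ and $r=0$. The input moves linearly, in one time unit, to each stimulus of a sequence, and stays there for a time $t_0$.

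\begin{theorem}\label{spiking}
Fix $\beta,p,U$ and a large $N$ as in Theorem~\ref{wave}, with $J\ne0$. Let $P$ be a distribution on a disc that satisfies Eq.~\ref{stats}. There is a $\delta>0$ with the following property. Let $T\le\delta$ and $t_0\ge1/\delta$. Suppose that the stimuli lie in the disc, and that for some $B$ each successive block of $B$ stimuli has an empirical distribution within 1-Wasserstein distance $\delta$ of $P$. If $\mu\ge0$ and $\kappa>0$ are small enough, and then $\epsilon>0$ is small enough, there is a nonempty open set of initial weights $(F,\Om)$ from which Eqs.~\ref{rec} and~\ref{ff} give the following behaviour.
\begin{enumerate}
\item[(i)] $F$ stays in $\Tube$, and every limit point of $\varphi/s$ as $s\to\infty$ is $J+O(h^4)$. In particular, every $F_k$ makes infinitely many turns.
\item[(ii)] At all times $|x-Dr|\le2T$, for a decoder $D=\beta Td$ with $|d-d^*(F)|\le h^2$.
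\end{enumerate}
\end{theorem}

The hypothesis holds, for instance, for a large fixed sample from $P$ that is shown once per epoch. Its order is arbitrary and may change between epochs. The sense of rotation is therefore set by the handedness of the input distribution.

One obstruction extends to more signals and to other values of $\beta$. Define $p$ and $\ell$ on the unit sphere as in Eq.~\ref{stats}. We call vectors $F_k,d_k$ and tuning curves $\nu_k\ge0$, with $0<m_k=\int\nu_kp<\infty$, a {\em resting state} if
\begin{equation}
\sum_k\nu_k(u)d_k=u,\qquad F_j\cdot d_k\le F_k\cdot d_k=1,\qquad
m_kF_k=\int\nu_k\,p\,e^{\ell}u\label{rest}
\end{equation}
for almost all $u$ and all $j,k$. These are the equilibrium conditions for active neurons with rates proportional to $|x|\nu_k(u)$, when the threshold is small and no voltage overshoots it. The first says that spikes cancel the input. The second holds because $d_k$ is an average of points on face $k$ of $K$. The third is the fixed point of Eq.~\ref{ff}.

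\begin{theorem}\label{width}
In any dimension $\ge2$, let $p>0$ and $\ell$ be continuous, with $\ell$ not constant. Then the mean squared tuning width,
\[
\sum_k\int\nu_k\,p\,\Big|u-\frac{F_k}{|F_k|}\Big|^2\Big/\sum_km_k,
\]
of every resting state is bounded below by a positive constant that depends on $p$ and $\ell$, but not on $N$.
\end{theorem}

White Gaussian inputs have constant $\ell$, so that they hide this effect. Two independent signals that are uniform on $[-1,1]$ do not, and no number of neurons tiles them finely at rest.

In summary, the two rules can maintain an accurate code without ever settling on one. The convergence guarantee stated in \cite{brendel} therefore needs assumptions beyond whiteness and slow learning. The closest earlier criticism is that of Mikulasch, Rudelt and Priesemann, who showed in simulations that Hebbian-like feedforward learning in balanced networks fails for correlated features or long delays \cite{mikulasch}. Power laws for the density of neurons, their derivation from a continuum expansion, and the lack of an energy function are familiar from self-organizing maps \cite{ritter,erwin}. Perpetual change of weights has been obtained from synaptic noise, which makes receptive fields diffuse \cite{qin}, from spike-timing-dependent plasticity under rhythmic input \cite{sherf}, and from rules with flipped signs \cite{ninou}. The drift proved here needs none of these ingredients. Its flux has the form of the current that B\"uttiker found for a particle in a periodic potential with a position-dependent temperature \cite{buttiker}.

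Our analysis has limits. Theorems~\ref{wave} and~\ref{spiking} concern initial weights near the wave, and we do not show that it is reached from random ones. They do not cover $\beta\ge1$, including the symmetric reset $\beta=2$, where a stimulus can recruit more than two neurons. They also rely on a shared, fixed threshold. Within this regime they make a testable prediction. The drift of tuning that is seen in cortex \cite{driscoll} could have a directed part, common to all neurons, which would reverse when the stimulus ensemble is replaced by its mirror image.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Information}

Sections S1--S4 prove Theorem~\ref{wave}. In them, $h$ is small and constants do not depend on $N$. Sections S5 and S6 prove Theorems~\ref{spiking} and~\ref{width}. We write $a\wedge b=a_1b_2-a_2b_1$, and $u^\perp$ for $u$ turned by $+\pi/2$. Vector norms are Euclidean.

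\subsection*{S1. Spiking at fixed weights}

Write $F_k=e^{-h^2Z_k}u_k$ with $u_k=u(f_k)$ and $f_{k+N}=f_k+2\pi$, and let $h_k=f_{k+1}-f_k$. We call $(F,d)$ {\em regular} if, with fixed constants,
\[
h_k\asymp h,\quad h_{k+1}-h_k=O(h^2),\quad Z_k=O(1),\quad Z_{k+1}-Z_k=O(h),\quad d_k=u_k+O(h^2).
\]
The threshold lines of neurons $k$ and $k\pm1$ meet at
\begin{equation}
v_{k\pm1/2}=e^{h^2Z_k}u_k+\frac{e^{h^2Z_{k\pm1}}-e^{h^2Z_k}\cos(f_{k\pm1}-f_k)}{\sin(f_{k\pm1}-f_k)}\,u_k^\perp.\label{vertex}
\end{equation}
For regular weights, this is $u_k\pm\frac12h_ku_k^\perp+O(h^2)$. Hence $K$ is an $N$-gon with these vertices.

For a constant input, $\dot e=x/T-e$ between spikes. Until Section S5 we drop the second term, which is the limit of small threshold. The dynamics then reduce to a circle rotation, as in sigma-delta modulation \cite{gray}. Below, the sign $\pm$ is that of $\theta-\theta_k$.

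\begin{lemma}\label{rotation}
Let $(F,d)$ be regular and $x=|x|u\neq0$, with $u=u(\theta)$. For all but countably many $\theta$, and any initial $e\in K$, neuron $k$ fires at the rate $|x|\phi_k(\theta)/(\beta T|d_k|)$, where
\[
\phi_k(\theta)=\frac{\sin(\theta_{k\pm1}-\theta)}{\sin(\theta_{k\pm1}-\theta_k)}
\]
on $(\theta_{k-1},\theta_{k+1})$ and $\phi_k=0$ elsewhere. On this interval, the mean of $e$ just before its spikes is
\begin{equation}
\bar e_k(\theta)=v_{k\pm1/2}-\frac\beta2\,\frac{u\wedge d_{k\pm1}}{u\cdot u_k}\,u_k^\perp.\label{ebar}
\end{equation}
\end{lemma}

\noindent{\it Proof.} Let $\theta_k<\theta<\theta_{k+1}$. The transverse error $q=u\wedge e$ is constant between spikes, determines which side $j$ is hit next, and then changes by $-\beta u\wedge d_j$. Put
\[
q_0=u\wedge v_{k+1/2},\quad Q_-=-\beta u\wedge d_k>0,\quad Q_+=\beta u\wedge d_{k+1}>0,\quad I=[q_0-Q_+,\,q_0+Q_-].
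\]
A spike of $j$ leaves $e=(1-\beta)u_j+O(h)$, so that $|e|<1-\beta/2$. Thus $e$ lands inside $K$, and all later spikes come from a run of sides on which $u\cdot u_j$ exceeds a positive constant. Along this run, $u\wedge d_j$ has increments $h_j\,u\cdot u_j+O(h^2)$. The two sequences $u\wedge(v_{j+1/2}-\beta d_j)$ and $u\wedge(v_{j-1/2}-\beta d_j)$ have increments $(1-\beta)h_j\,u\cdot u_j+O(h^2)$. All three therefore increase.

Consequently, a spike of $j\le k$ raises $q$ by at least $Q_-$, to at most $q_0+Q_-$. A spike of $j\ge k+1$ lowers $q$ by at least $Q_+$, to at least $q_0-Q_+$. So $q$ enters $I$ and stays there. Since $Q_\pm\le\beta h_k+O(h^2)$ and $\beta<1$, the interval $I$ lies strictly inside the range of $q$ on sides $k$ and $k+1$. On $I$, the map is thus the rotation by $Q_-$ modulo $Q_-+Q_+$.

The ratio $Q_-/Q_+$ increases strictly with $\theta$, so it is irrational with countably many exceptions. Then $q$ equidistributes in $I$. Its mean is $q_0-Q_+/2$ at the spikes of $k$ and $q_0+Q_-/2$ at those of $k+1$, which gives Eq.~\ref{ebar}. Finally, $e$ is bounded, so the two rates are the coefficients of $x/(\beta T)$ in the basis $d_k,d_{k+1}$. \done

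\subsection*{S2. The slow equations}

Let $\langle\cdot\rangle$ be the average over $\theta$ with weight $\phi_kp$, and let $m_k=|d_k|^{-1}\int\phi_kp$. By Lemma~\ref{rotation} and Eq.~\ref{stats}, the averaged rules are
\[
\Phi_k=m_k\langle e^\ell u-F_k\rangle,\qquad \Gamma_k=m_k\langle\bar e_k-d_k\rangle .
\]
Since $F_k\cdot\bar e_k=1$, we have
\begin{equation}
F_k\cdot\Gamma_k=m_k(1-F_k\cdot d_k).\label{normal}
\end{equation}
We use $F_k\cdot d_k=1$ to eliminate $|d_k|$. Set $X_k=f_k/h$, $Y_k=\theta_k/h$, $\vartheta=\theta/h$ and $\xi_k=(X_k,Z_k,Y_k)$. Until Section S5, a dot denotes $d/d\tau$, with $\tau=hs$. Eq.~\ref{slow} becomes
\begin{equation}
E\dot\xi=G(\xi),\qquad G_k=\frac{m_k}{h}\,(g^1_k,g^2_k,g^3_k),\label{lattice}
\end{equation}
where $E=\diag(1,1,0)$ at each site, and
\[
g^1_k=\frac{\langle e^\ell\sin(\theta-f_k)\rangle}{h|F_k|},\quad
g^2_k=\frac1{h^2}\Big(1-\frac{\langle e^\ell\cos(\theta-f_k)\rangle}{|F_k|}\Big),\quad
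g^3_k=\frac{\langle\bar e_k-d_k\rangle\cdot u_k^\perp}{h}.
\]
Write the averages as integrals over $\vartheta$. Then $G_k$ is a smooth function of $h$, of $\theta_k=hY_k$, and of $X_j-Y_k$, $Y_j-Y_k$ and $Z_j$ for $|j-k|\le1$. This holds through $h=0$, as long as the spacings of $X$ and of $Y$ are positive. In particular, its first two derivatives in $\xi$ are bounded near regular weights, uniformly in $N$. By Eqs.~\ref{vertex} and~\ref{ebar}, up to smooth terms of order $h^2$,
\begin{equation}
\begin{aligned}
g^1_k&=\langle\vartheta\rangle-X_k,\qquad
g^2_k=\tfrac12\langle(\vartheta-X_k)^2\rangle-\langle U\rangle-Z_k,\\
g^3_k&=\Big\langle\frac{X_k+X_{k\pm1}}2+\frac{Z_{k\pm1}-Z_k}{X_{k\pm1}-X_k}-\frac\beta2(Y_{k\pm1}-\vartheta)\Big\rangle-Y_k.
\end{aligned}\label{parax}
\end{equation}
To the same accuracy, $\phi_k$ is the piecewise linear hat with knots $Y_{k-1},Y_k,Y_{k+1}$.

\subsection*{S3. Construction of the wave}

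We look for a solution of the form
\begin{equation}
Y_k=\Theta(a)/h,\quad X_k=Y_k+hS(a),\quad Z_k=Z(a),\qquad a=h(k+\varphi),\quad\dot\varphi=hc,\label{ansatz}
\end{equation}
with $\Theta(a)-a$, $S$ and $Z$ smooth and $2\pi$-periodic. A prime denotes $d/da$. We put $w=\Theta'>0$ and $\sigma=\partial_\theta\log p$, and evaluate functions of $\theta$ at $\Theta(a)$.

Write the residual as $G-E\dot\xi=(h\mathcal R_1,\mathcal R_2,h\mathcal R_3)$. In the unscaled variables, changing the sign of $h$ only exchanges the two neighbours of a site. Hence $g^1$ and $g^3$ are odd in $h$, while $g^2$ and $m_k/h$ are even. Each $\mathcal R_i$ is therefore smooth in $(a,h)$ and even in $h$.

Up to $O(h^2)$, the two halves of the hat have widths $w\pm hw'/2$, and the weight $p$ is proportional to $1+h\sigma(\vartheta-Y_k)$. To the same accuracy, $m_k/h=pw$ and
\[
\langle\vartheta-Y_k\rangle=h\Big(\frac{w'}3+\frac{\sigma w^2}6\Big),\quad
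\langle Y_{k\pm1}-Y_k\rangle=h\Big(w'+\frac{\sigma w^2}3\Big),\quad
\langle(\vartheta-Y_k)^2\rangle=\frac{w^2}6 .
\]
Eq.~\ref{parax} then gives $\mathcal R_i=pwR_i+O(h^2)$, with
\begin{align*}
R_1&=w'/3+\sigma w^2/6-S-c/p,\qquad R_2=w^2/12-U-Z,\\
R_3&=S+Z'/w+(1/2-\beta/3)\,w'+(1/6-\beta/12)\,\sigma w^2 .
\end{align*}
The equations $R_1=R_2=0$ determine $S$ and $Z$. Both drop out of the combination
\begin{equation}
R=R_1+R_3+R_2'/w=(1-\beta/3)(w'+\gamma\sigma w^2)-\partial_\theta U-c/p .\label{R}
\end{equation}

Since $w'=\frac12\partial_\theta w^2$, the equation $R=0$ is Eq.~\ref{profile}. It has a periodic solution exactly when $c$ is given by Eq.~\ref{flux}. In that case $p^{2\gamma}w^2=C+\Psi(\theta)$, where $\Psi$ is smooth and periodic with minimum zero, and $C>0$ is free. The integral $\oint d\theta/w$ decreases strictly to zero as $C\to\infty$. It diverges as $C\to0$, because $\Psi$ vanishes at least quadratically at its minimum. So exactly one $C$ gives $2\pi$.

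We now correct this solution. Translation in $a$ is a symmetry, so the linearization of $R$ annihilates $\delta\Theta=w$. For $\delta\Theta=w\psi$, it follows that
\begin{equation}
\delta R=\Big(1-\frac\beta3\Big)\frac{(w^2p^{2\gamma}\psi')'}{wp^{2\gamma}}-\frac{\delta c}{p}.\label{dR}
\end{equation}
The equation $\delta R=f$ is thus solvable for every smooth periodic $f$. We choose $\delta c$ so that $\oint wp^{2\gamma}(f+\delta c/p)\,da=0$, and integrate twice, using the first constant of integration to make $\psi$ periodic. Solving afterwards for $\delta S$ and $\delta Z$, we see that $(\delta R_1,\delta R_2,\delta R_3)$ takes any prescribed smooth periodic value.

We may therefore add terms of order $h^2$, $h^4$ and $h^6$ to $(\Theta,S,Z,c)$ that cancel the residual at these orders in turn. Denote the resulting wave by $\xi^*(\varphi)$, its speed by $c_h=c+O(h^2)$, and its tangent by $\tv$. With the corrected profiles,
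\begin{equation}
\tv=\partial_\varphi\xi^*=(\Theta'+h^2S',\,hZ',\,\Theta'),\qquad G(\xi^*)-hc_hE\tv=O(h^8)\label{approx}
\end{equation}
at each site, and the same bound holds for the $\varphi$-derivative of the residual.

\subsection*{S4. Stability of the wave}

Let $L$ be the Jacobian of $G$ at $\xi^*$. It is block tridiagonal, with blocks that are smooth in $(a,h)$. On functions of $\varphi$ alone, such as $\tv$, a dot means $hc_h\partial_\varphi$. By Eq.~\ref{approx}, $L\tv-E\dot\tv=O(h^8)$. We first find a matching solution of the adjoint equation.

\begin{lemma}\label{adjoint}
Let $\zeta=p^{2\gamma-1}(1,-2\gamma h\sigma,1)$ and $\chi=L^\top\zeta+E\dot\zeta$. At each site, $\chi=O(h^2)$ and $\tv\cdot\chi=O(h^4)$.
\end{lemma}

\noindent{\it Proof.} Vary the profiles by fixed smooth periodic functions, keeping the speed fixed. Then $\delta\xi=(\delta\Theta/h+h\,\delta S,\ \delta Z,\ \delta\Theta/h)$, and $L\,\delta\xi-E\,\delta\dot\xi$ is the variation of the residual. We pair it with $\zeta$ and integrate over $a$. Since $(p^{2\gamma})'=2\gamma\sigma wp^{2\gamma}$, integration by parts gives
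\begin{align*}
\oint\chi\cdot\delta\xi\,da
&=h\oint wp^{2\gamma}\big(\delta R_1+\delta R_3-2\gamma\sigma\,\delta R_2\big)\,da+O(h^3)\\
&=h\oint wp^{2\gamma}\,\delta R\,da+O(h^3).
\end{align*}
The last integral vanishes by Eq.~\ref{dR}. The variations are arbitrary and $\chi$ is smooth in $(a,h)$, so we can compare Taylor coefficients in $h$. This yields $\chi^1+\chi^3=O(h^4)$, $\chi^1=O(h^2)$ and $\chi^2=O(h^3)$. The claim follows from the form of $\tv$. \done

\medskip
At each site, let $\Pi$ be the symmetric $3\times3$ matrix determined by
\[
\Pi_{13}=\Pi_{23}=0,\qquad\Pi_{22}=6p^{2\gamma-1}/w^3,\qquad\Pi\tv=\zeta .
\]
It commutes with $E$, and equals $(p^{2\gamma-1}/w)\diag(1,6/w^2,1)+O(h)$. Put $H=\Pi L+L^\top\Pi+E\dot\Pi$.

\begin{lemma}\label{gap}
There is a $c_1>0$ such that $y^\top Hy\le-c_1h^2|y|^2$ whenever $\zeta^\top Ey=0$.
\end{lemma}

\noindent{\it Proof.} We have $H\tv=\Pi(L\tv-E\dot\tv)+\chi=\chi+O(h^8)$. Write $y_k=\psi_k\tv_k+\eta_k$, where the third component of $\eta_k$ is zero, and let $\nabla\psi_k=\psi_{k+1}-\psi_k$. Since $H$ is symmetric,
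\[
y^\top Hy=\mathcal B+\sum_k\big(\psi_k^2\,\tv_k+2\psi_k\eta_k\big)\cdot(H\tv)_k,
\]
where
\[
\mathcal B=-\sum_k(\nabla\psi_k)^2\,\tv_k^\top H_{k,k+1}\tv_{k+1}
+2\sum_{|j-k|=1}(\psi_j-\psi_k)\,\eta_k^\top H_{kj}\tv_j+\eta^\top H\eta .
\]
By Lemma~\ref{adjoint},
\begin{equation}
y^\top Hy=\mathcal B+O\big(h^4|\psi|^2+h^2|\psi||\eta|\big).\label{split}
\end{equation}

Here $\mathcal B$ is a finite-range quadratic form in $(\nabla\psi,\eta)$. We first evaluate it for $h=0$ and $p=w=1$, and call the result $\mathcal B^0$. A hat whose halves have widths $w_\pm$ gives them the probabilities $w_\pm/(w_++w_-)$. Its mean is $(Y_{k-1}+Y_k+Y_{k+1})/3$, its variance is $(w_+^2+w_+w_-+w_-^2)/18$, and $\langle Y_{k\pm1}-\vartheta\rangle=\frac23(w_+-w_-)$. Linearizing Eq.~\ref{parax} on the mode $(X,Z,Y)e^{ik\omega}$ therefore gives
\[
L^0=\begin{pmatrix}-1&0&1-\frac23\lambda\\[2pt] 0&-1&\frac i6\sin\omega\\[2pt] 1-\frac12\lambda&i\sin\omega&-A\end{pmatrix},
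\qquad
\begin{aligned}\lambda&=1-\cos\omega,\\ A&=1+\big(\tfrac12-\tfrac23\beta\big)\lambda .\end{aligned}
\]
In the Hermitian part of $\diag(1,6,1)L^0$, the two sine terms cancel. Its quadratic form is
\[
-|X-bY|^2-6|Z|^2-(A-b^2)|Y|^2,\qquad b=1-\tfrac7{12}\lambda .
\]
Since $0\le\lambda\le2$ and $\beta<1$, we have $A\ge1-\lambda/6$ and $b^2\le1-35\lambda/72$. Hence $A-b^2\ge\lambda/4$.

For these parameters $H\tv=0$, so $\mathcal B^0$ is twice this form. Moreover, $|\nabla\psi|^2=2\lambda|Y|^2$ and $\eta=(X-Y,Z,0)$, with $X-Y=(X-bY)-\frac7{12}\lambda Y$. The symbol of $\mathcal B^0$ is thus negative definite in $(\nabla\psi,\eta)$, uniformly for $\omega\ne0$, and by continuity also at $\omega=0$.

For general $p$ and $w$, scaling in Eq.~\ref{parax} shows that $L=pw\,\Sigma L^0\Sigma^{-1}+O(h)$, with $\Sigma=\diag(w,w^2,w)$. In the variables $p^\gamma(w\nabla\psi,\,\eta^1,\,\eta^2/w)$, the coefficients of $\mathcal B$ therefore differ from those of $\mathcal B^0$ by $O(h)$. It follows that $\mathcal B\le-c_0(|\nabla\psi|^2+|\eta|^2)$ for some $c_0>0$.

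Finally, the constraint reads $\sum_k\psi_k\,\zeta_k^\top E\tv_k=-\zeta^\top\eta$, with weights $\zeta_k^\top E\tv_k\asymp1$. The Poincar\'e inequality on the ring then gives $|\psi|\le C(|\nabla\psi|/h+|\eta|)$. So the error in Eq.~\ref{split} is at most $Ch(|\nabla\psi|^2+|\eta|^2)$, while $h^2|y|^2\le C(|\nabla\psi|^2+|\eta|^2)$. \done

\medskip
\noindent{\it Proof of Theorem~\ref{wave}.} Since $\zeta^\top E\tv\asymp N$, feedforward weights near the wave have unique smooth coordinates $(\varphi\bmod N,\,Ey)$ with $\xi=\xi^*(\varphi)+y$ and $\zeta^\top Ey=0$. Define
\[
\En=y^\top E\Pi y,\qquad \Tube=\{F:\En\le h^8\}.
\]

Near the wave, $\partial g^3/\partial Y$ is within $O(h)$ of the tridiagonal matrix with symbol $-A$. That matrix has a negative diagonal, which dominates by a margin of at least $2/3$. The residual in Eq.~\ref{approx} has norm $O(h^7)$. By the contraction principle, $g^3=0$ therefore has a smooth solution on $\Tube$, with $|y|\le C(|Ey|+h^7)=O(h^4)$. This defines $d^*(F)$, and $(F,d^*)$ is regular.

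Under the averaged recurrent rule, $F_k\cdot d_k$ relaxes exponentially to one by Eq.~\ref{normal}. Where it equals one, $Y_k$ moves at a positive multiple of $g_k^3$. By Gershgorin's theorem, all eigenvalues of $\partial\Gamma/\partial d$ at $d^*$ have negative real part.

Now write $\dot\varphi=hc_h+\varrho$. In $\Tube$, Eqs.~\ref{lattice} and~\ref{approx} give
\[
E\dot y=Ly-\varrho E\tv+O(h^7)
\]
in norm. Differentiating the constraint gives $\varrho=O(h^4)$. In $\dot\En$, the term $\varrho\,y^\top\Pi E\tv=\varrho\,\zeta^\top Ey$ vanishes. By Lemma~\ref{gap},
\begin{equation}
\dot\En=y^\top Hy+O(h^{11})\le-c_2h^2\En+Ch^{11}\label{trap}
\end{equation}
for some $c_2>0$. This is negative when $\En\ge h^8/4$, so solutions cannot leave $\Tube$. Moreover, $d\varphi/ds=h^2c_h+O(h^5)=J+O(h^4)$. The statements about $\theta_k$ follow from Eq.~\ref{ansatz}. \done

\subsection*{S5. The spiking network}

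{\it Proof of Theorem~\ref{spiking}.} Constants may now depend on $N$ and $P$. We write $o(1)$ for quantities that vanish uniformly as $\delta\to0$, when $\mu$, $\kappa$ and then $\epsilon$ are taken small enough.

For bookkeeping, we introduce a matrix $d$ that starts at $d^*(F)$ and changes by $\Delta d_k=\epsilon(e-d_k)$ at each spike of $k$, where $e=x/T-\beta dr$. The deviation from balanced connectivity is $W=\Om+\beta TFd+\mu I$, and
\[
V=TFe+(W-\mu I)r .
\]
We start in the open set where $\En<h^8/4$ and $\|W\|<\kappa$. We assume that, up to some time,
\begin{equation}
F\in\Tube,\qquad|d-d^*(F)|\le h^2,\qquad\|W\|+\mu\le\delta T^2,\label{boot}
\end{equation}
and show that these conditions hold with room to spare. Single updates are $O(\epsilon)$, so that they can then never fail.

\medskip
\noindent{\it Step 1: rates and errors.} As long as $|r|\le C/T$, Eq.~\ref{boot} gives $V/T=Fe+O(\delta)$. A spike of $j$ then occurs within $O(\delta)$ of side $j$ of $K$. Its weight update moves $e$ by $O(\epsilon/T)$, so it leaves $|e|<1-\beta/2$ and all voltages below threshold. Between spikes, $|\dot e|\le C'/T$, with $C'$ independent of $C$. Spikes are therefore separated by times of order at least $T$, which sustains the bound on $r$ for large $C$. Also $|e|\le2$ throughout, which will give (ii).

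\medskip
\noindent{\it Step 2: averaging.} Let $t_B$ be the duration of a block. Merging blocks preserves the hypothesis on the stimuli, so we may assume that $t_B\ge1/(\delta T)$. We claim that, over each block,
\begin{equation}
\frac{\beta T}{t_B}\sum_{\text{spikes of }k}(1,\ x-F_k,\ e-d_k)=(m_k,\Phi_k,\Gamma_k)+o(1).\label{avg}
\end{equation}
For small $\epsilon$, the weights change by $o(1)$ in a block. By compactness, it suffices to consider sequences with $\delta\to0$ along which $(F,d)$ converges.

Take stimuli that converge to some $x\ne0$ whose direction is not exceptional in Lemma~\ref{rotation} for the limiting weights. While such a stimulus is held, the number of spikes tends to infinity. The coordinate $q$ follows the map of Lemma~\ref{rotation} with an error $o(1)$ per spike, to which the leak contributes $O(T/|x|)$. Within $o(1)$ of a vertex, either adjacent neuron may fire. The inequalities in that lemma hold up to $o(1)$ for both choices. Hence, after boundedly many spikes, $q$ stays within $o(1)$ of $I$, and only two neurons fire.

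Modulo the length of $I$, both of their jumps are the same irrational rotation, up to $o(1)$. Every limit of the empirical distribution of $q$ is invariant under this rotation, and hence uniform. The rates follow again from the boundedness of $e$. So the averages over a presentation converge to those of Lemma~\ref{rotation}.

We now use the extended mapping theorem \cite{billingsley}. If $P_n\to P$ weakly, the $f_n$ are uniformly bounded, and $f_n(x_n)\to f(x)$ whenever $x_n\to x$ with $x$ outside a $P$-null set, then $\int f_n\,dP_n\to\int f\,dP$. We apply it to the empirical distributions of the blocks, with $f_n(x)$ the average over the presentations of $x$. These averages are bounded by Step~1. They tend to zero when $x_n\to0$, since the rates are at most $C(|x_n|/T+1)$. The exceptional directions are null because $p$ is a density. The transitions between stimuli contribute $O(\delta)$, and Eq.~\ref{avg} follows.

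\medskip
\noindent{\it Step 3: the connectivity stays balanced.} Let $\mathbf 1_k$ be the $k$th unit vector. At a spike of $k$, Eqs.~\ref{rec} and~\ref{ff} give
\[
\Delta W=-\epsilon W(\beta r+\mathbf 1_k)\mathbf 1_k^\top+O(\epsilon\kappa).
\]
Let $\Lambda$ be the sum of $(\beta r+\mathbf 1_k)\mathbf 1_k^\top$ over the spikes of a block, and let $n_k$ be the spike counts. Summing the changes of $rr^\top$ over the block shows that
\[
\Lambda+\Lambda^\top=2\beta\int rr^\top dt+\beta\big[rr^\top\big]_{\rm start}^{\rm end}+(2-\beta)\diag(n_k).
\]
The middle term is $O(T^{-2})=O(\delta t_B/T)$, whereas $n_k\asymp t_B/T$ by Eq.~\ref{avg}. For small $\epsilon$, a block therefore maps $\|W\|$ to at most
\[
(1-c_3\epsilon t_B/T)\|W\|+C\epsilon\kappa\,t_B/T,\qquad c_3>0 .
\]
Hence $\|W\|\le C\kappa$ at all times. This improves the third condition of Eq.~\ref{boot} if $\kappa$ and $\mu$ are small compared with $\delta T^2$.

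\medskip
\noindent{\it Step 4: the weights follow the wave.} Let $\epsilon'=\epsilon t_B/(\beta T)$. By Eq.~\ref{avg}, a block changes $d$ by $\epsilon'(\Gamma+o(1))$, $F$ by $\kappa\epsilon'(\Phi+o(1))$, and $s$ by $\kappa\epsilon'$.

Let $z=d-d^*(F)$, and let $M(F)$ be the Jacobian $\partial\Gamma/\partial d$ at $d^*(F)$. It is stable, so $M^\top\mathsf P+\mathsf PM=-I$ has a positive definite solution $\mathsf P(F)$ that is smooth on the compact set $\Tube$. A block changes $z^\top\mathsf Pz$ by $\epsilon'(-|z|^2+O(|z|^3)+o(1))$. Since $z$ starts at zero, it remains $o(1)$, which improves the second condition of Eq.~\ref{boot}.

A block thus changes $F$ by $\kappa\epsilon'(\Phi(F,d^*(F))+o(1))$. By Eq.~\ref{trap}, it decreases $\En$ whenever $\En\ge h^8/4$. Hence $\En<h^8/2$ at all times, which improves the first condition. Finally, each block advances $\varphi$ by $\kappa\epsilon'(J+O(h^4)+o(1))$. Taking $\delta$ small gives (i). \done

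\subsection*{S6. Resting states}

{\it Proof of Theorem~\ref{width}.} Let $\nu=\sum_k\nu_k$. Eq.~\ref{rest} gives
\begin{equation}
\int\nu p=\sum_km_kF_k\cdot d_k=\int e^\ell p,\qquad
F_j\cdot u=\sum_k\nu_k(u)\,F_j\cdot d_k\le\nu(u).\label{two}
\end{equation}
Suppose that the widths of a sequence of resting states tend to zero. Draw $(u,k)$ with probability proportional to $\nu_k(u)p(u)\,du$. Then $F_k$ is the conditional mean of $e^{\ell(u)}u$ given $k$. Since $u-F_k/|F_k|\to0$ in probability and $\ell$ is uniformly continuous, $F_k-e^{\ell(u)}u\to0$ in probability.

Pass to a subsequence on which the law of $u$ converges, and let $v$ lie in the support of the limit. We can then choose neurons $j$ with $F_j\to e^{\ell(v)}v$. By Eq.~\ref{two}, $\nu(u)\ge e^{\ell(v)}v\cdot u-o(1)$, uniformly for almost all $u$. So the support contains the hemisphere around each of its points, and is the whole sphere. Hence, almost everywhere,
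\[
\liminf\nu(u)\ \ge\ \max_v\,e^{\ell(v)}v\cdot u\ \ge\ e^{\ell(u)} .
\]
By Fatou's lemma and the first identity in Eq.~\ref{two}, the second inequality is an equality almost everywhere, and by continuity everywhere. Thus $\ell(v)-\ell(u)\le-\log(u\cdot v)=O(|u-v|^2)$ for all nearby $u$ and $v$. Exchanging $u$ and $v$ shows that $\ell$ has zero derivative. It is therefore constant, contrary to our assumption. \done

\end{document}
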